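# A PTAS for the Multiple Knapsack Problem with setup weights and an additive extension to setup costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multiple Knapsack Problem with Setups (MKPS), a family of items may be split over several knapsacks, and it incurs a setup weight and a setup cost in each of them. We allow arbitrary capacities and arbitrarily many knapsacks and families, but assume that profits, weights and setups do not depend on the knapsack. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm whose value is at least $(1-\varepsilon)P(S)-F(S)$ for every feasible solution $S$, where $P$ is the profit of the packed items and $F$ is the total setup cost. This is a polynomial time approximation scheme (PTAS) if setups only consume capacity, or if every setup cost is at most a fixed fraction, smaller than one, of each profit in its family. We also show that MKPS is APX-hard on a class of instances that has an FPTAS for one knapsack.

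**Keywords:** Multiple Knapsack Problem, Setups, Approximation Scheme, Configuration LP

## 1 Introduction

In the Knapsack Problem with Setups (KPS) an item can be packed only after its family has been activated, which uses capacity and reduces the profit. With several knapsacks, representing for instance machines or production periods, a family must be activated in every knapsack that holds one of its items. One then has to decide which items to accept and also how to split each family.

KPS goes back to [4]. Its approximability was studied by Pferschy and Scatamacchia [18], who ruled out any constant ratio unless $\mathcal P=\mathcal{NP}$, gave FPTASs for special cases, and proposed extending the study to variants. The versions with several knapsacks have mainly been treated by heuristics and exact methods, see [17] for unsplit families and [1] for split families.

Without setups we obtain the Multiple Knapsack Problem (MKP). A PTAS was found by Kellerer [16] for equal capacities and by Chekuri and Khanna [5] for arbitrary capacities, and it was accelerated in [12]. With setup weights but no setup costs, two results apply. If families cannot be split, each can be replaced by a polynomial list of alternatives, and the PTAS for multiple-choice MKP in [7] can be used. If they can be split freely, the best ratio we know of is $1-1/e-\varepsilon$. It follows from the separable assignment algorithm of [9] and the FPTAS for one knapsack in [13].

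Related approximation schemes assume a constant number of classes [19] or allow the capacities to be exceeded [3]. For the bin packing counterpart a 2-approximation was recently given in [2].

Our main contribution is an algorithm for MKPS with knapsack-independent data that respects all capacities and loses only an $\varepsilon$-fraction of the item profits (Theorem 2). Without setup costs it raises the ratio from $1-1/e-\varepsilon$ to $1-\varepsilon$ and extends the theorem of Chekuri and Khanna to arbitrarily many splittable families. It also handles a prescribed limit on the number of knapsacks per family. With setup costs the guarantee has the form used in [21], and a relative guarantee is impossible in general by [18]. As a second contribution we show that even a tractable case of [18] becomes APX-hard with several knapsacks.

The difficulty is that a family may be cut into unboundedly many parts, whose sizes cannot be rounded up. The proof rests on three observations. A convex combination of ways to split a family can be replaced by a single one, losing an $\varepsilon$-fraction of the profit plus a constant number of parts. A suitable linear program needs this replacement for only $O(\log n)$ families. The loss is therefore harmless except for the $O(\log n)$ most profitable parts, and these can be described by $O(\log n)$ bits in total.

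We borrow several techniques: linear grouping [8], approximate separation [15], the matching argument of [20], the enumeration of profit vectors from [5], and representative sets in the spirit of [6].

Section 2 defines the problem. Section 3 treats solutions whose parts have small profit. Section 4 removes this restriction and contains the approximation results. Section 5 lists open questions.

## 2 Notation and problem formulation

There are $N$ families and $m$ knapsacks with capacities $b_1\ge\dots\ge b_m$. Family $i$ has $n_i$ items, a setup cost $f_i$, a setup weight $d_i$ and a limit $r_i\ge1$. Its item $j$ has profit $p_{ij}$ and weight $w_{ij}$. All data are non-negative integers in binary, and $n=\sum_i n_i$. We may assume that all profits are positive and that $m\le n$.

Let $x_{ijk}=1$ if item $j$ of family $i$ is in knapsack $k$, and $y_{ik}=1$ if family $i$ is activated there. MKPS is the following problem in binary variables:

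$$\text{maximize}\quad \sum_{i,j,k}p_{ij}x_{ijk}-\sum_{i,k}f_iy_{ik}\tag{1}$$

$$\text{subject to}\quad \sum_{i,j}w_{ij}x_{ijk}+\sum_i d_iy_{ik}\le b_k\qquad\forall k\tag{2}$$

$$x_{ijk}\le y_{ik},\qquad \sum_{k'} x_{ijk'}\le1\qquad\forall i,j,k\tag{3}$$

$$\sum_k y_{ik}\le r_i\qquad\forall i\tag{4}$$

Constraints (2) are the capacity constraints. Constraints (3) enforce the setups and let each item be packed at most once. Constraints (4) limit the splitting, and are void for $r_i=m$. For a solution $S$ we write $P(S)$ and $F(S)$ for the two sums in (1), and $\mathrm{val}(S)=P(S)-F(S)$.

A *part* is a nonempty set $B$ of items of one family $i$. It has profit $p(B)$, cost $f_i$ and *size* $d_i+w(B)$. We regard a solution as a collection of disjoint parts, at most $r_i$ from family $i$, assigned to knapsacks so that their sizes fit. Two parts of one family may share a knapsack, since merging them can only help.

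Throughout, $\varepsilon=1/q$ for a fixed integer $q\ge100$. Constants and $O(\cdot)$ terms may depend on $\varepsilon$. To *guess* a quantity means to try all its values and keep the best result.

Let $\Gamma$ consist of $0$ and the numbers $\lfloor(1+1/n)^t\rfloor\le b_1$, $t=0,1,\dots$ This set has polynomial size and the following property.

> (R) Take at most $n$ non-negative integers with sum $s\le b_1$ and remove the largest, leaving the sum $s'$. Then $\Gamma$ has an element in $[s',s]$.

Indeed, $s'\le(1-1/n)s$. If $s'\ge 1$, the least power of $1+1/n$ that is at least $s'$ is therefore at most $s$.

A finite measure $\mu$ on sizes is *dominated* by another one, $\nu$, if $\mu([s,\infty))\le\nu([s,\infty))$ for all $s$. In that case $\mu$ can be transported into $\nu$ without decreasing any size.

## 3 An algorithm for solutions with small parts

### 3.1 The Multiple Knapsack Problem (MKP)

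We use the theorem of [5] as a subroutine: for fixed $\varepsilon$, a solution of MKP with at least $1-\varepsilon$ times the optimal profit can be found in deterministic polynomial time. We also need a bound on the gap of the configuration relaxation. Its additive term must not depend on the number of items or knapsacks.

**Proposition 1.** *Consider an instance of MKP with all profits at most $u$. For every knapsack $k$ let $B_k$ be a random multiset of items, with finitely many outcomes, that always fits into $k$. Suppose that the expected total number of copies of each item is at most one, and let $V=\sum_k\mathbb E\,p(B_k)$. Then the optimal profit is at least $(1-6\varepsilon)V-c_0u$, where $c_0$ depends only on $\varepsilon$.*

*Proof.* Round all profits down to powers of $1+\varepsilon$, losing at most $\varepsilon V$. Call knapsack $k$ *rich* if $\mathbb E\,p(B_k)\ge u/\varepsilon$.

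For any other knapsack, cut each outcome $B$ into chunks, closing a chunk as soon as its profit reaches $u/\varepsilon^2$. This gives at most $1+\varepsilon^2p(B)/u$ chunks, hence at most $1+\varepsilon$ in expectation. We can thus redefine $B_k$ to equal a given chunk of $B$ with probability $\Pr[B]/(1+\varepsilon)$, and to be empty otherwise. We lose another $\varepsilon V$, and now $p(B_k)\le2u/\varepsilon^2$ for all non-rich knapsacks. Draw their sets independently.

A nonempty outcome $B$ has *scale* $\sigma\in\mathbb Z$ if $2^{\sigma-1}<p(B)\le2^\sigma$. A copy in $B$ with profit $p>\varepsilon2^\sigma$ is *big* and has type $(\sigma,p)$. All other copies in $B$ have type $(\sigma,0)$. There is a constant number of types per scale.

Fix a type of scale $\sigma$. Let $D(\rho)$ be the total profit of the drawn copies of this type whose ratio of weight to profit is at most $\rho$. Put
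$$\bar D(\rho)=\mathbb E D(\rho),\qquad M=\bar D(\infty),\qquad \Delta=\max_\rho\,(D(\rho)-\bar D(\rho))^+ .$$
For $t=1,\dots,q$ let $\rho_t$ be the least ratio with $\bar D(\rho_t)\ge t\varepsilon M$. By monotonicity, $\Delta$ is at most $\varepsilon M$ plus the sum of $|D-\bar D|$ at $q+1$ places, namely just below each $\rho_t$ and at $\infty$. Every knapsack contributes at most $2^\sigma$ to $D$, so each of these deviations has variance at most $2^\sigma M$. Hence
$$\mathbb E\Delta\le\varepsilon M+(q+1)\sqrt{2^\sigma M}\le2\varepsilon M+q^32^\sigma .$$

View each drawn copy of the type as a demand equal to its profit. View each item as a supply equal to its profit times its expected number of copies of the type. Serving the demands in order of increasing ratio, all but $\Delta$ can be met by supplies of no larger ratio.

Do this for every type, and give each rich knapsack its expected content. The result is a fractional assignment that uses each item at most once. The numbers $2^\sigma\le4u/\varepsilon^2$ form a geometric series, so its expected profit is at least $(1-4\varepsilon)V-c_0u$ for a constant $c_0$.

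To make the assignment integral we create *positions*, each able to hold one item. Every big copy is a position. It has received a total fraction of at most one, made up of items with the same profit and no larger weight.

The remaining fractional content of a knapsack is treated as in [20]. Sort it by decreasing weight and cut it into portions of total fraction one. Discard the first portion and make each later portion a position. An item in a portion weighs no more than the whole preceding portion. Any choice of one incident item per position therefore fits into the knapsack.

The discarded profit is at most $u\le\varepsilon\,\mathbb E\,p(B_k)$ for a rich knapsack and at most $\varepsilon2^\sigma\le2\varepsilon p(B_k)$ otherwise. Its expected total is at most $2\varepsilon V$. What remains is a fractional matching between items and positions, and some integral matching has at least the same profit. $\square$

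### 3.2 Patterns of a single family

For the rest of Section 3 all item profits are at most a given number $u$, and we extend the problem slightly. A family may own *private containers*. These have given capacities and accept only items of that family. They need no setup and do not count towards $r_i$, which may now be zero. Their contents count in $P(S)$ but are not called parts.

The next procedure fills given slots while keeping the profit of every part under control.

**Proposition 2.** *Given are a family $i$, sizes $s_1\ge\dots\ge s_a\ge d_i$, and numbers $V>0$ and $\lambda\ge u$. Let $K=\lfloor\varepsilon V/\lambda\rfloor$. Let $z^*$ be the optimum of MKP for the items of the family, with its private containers and the capacities $s_t-d_i$, $t>K$, as knapsacks. In polynomial time we can fill the private containers and form parts such that:*

- *no item is used twice and the total profit is at least $\min\{V,(1-\varepsilon)z^*\}$;*
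- *the parts fit into distinct entries of the list $s_1,\dots,s_a$;*
- *every part has profit at most $2\lambda/\varepsilon$.*

*Proof.* Apply the PTAS for MKP. Remove items as long as the profit stays at least $V$. Afterwards every proper subset of the packed items has profit less than $V$.

Cut each part into chunks, closing a chunk as soon as its profit reaches $\lambda/\varepsilon$. Every chunk has profit at most $2\lambda/\varepsilon$. The last chunk of each part stays in its place. There are at most $K$ other chunks, since $K+1$ of them would form a proper subset with profit at least $(K+1)\lambda/\varepsilon>V$. They fit into the unused entries $s_1,\dots,s_K$. $\square$

Let $\mathcal T$ be the set of all numbers $d_i+w(A)+\gamma$, where $A$ consists of at most $q$ items of a family $i$ and $\gamma\in\Gamma$. It has polynomial size.

A *pattern* $\Pi$ of family $i$ consists of contents for its private containers and at most $r_i$ parts, all disjoint. Each part must have profit at most
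$$\lambda_0:=2u/\varepsilon$$
and carries a *label* from $\mathcal T$ that is at least its size. Let $a_s(\Pi)$ be the number of parts with label $s$. For prices $\pi_s\ge0$, $s\in\mathcal T$, put
$$\pi(\Pi)=\sum_s\pi_sa_s(\Pi),\qquad g(\Pi)=(1-17\varepsilon)P(\Pi)-F(\Pi).$$
The discount in $g$ will pay for the rounding in Section 3.3.

**Proposition 3.** *Given a family and prices, we can find in polynomial time a pattern $\Pi$ with*
$$g(\Pi)-\pi(\Pi)\ \ge\ (1-46\varepsilon)P(\Pi^*)-F(\Pi^*)-\pi(\Pi^*)$$
*for every pattern $\Pi^*$ of the family whose parts have profit at most $u$.*

*Proof.* If $P(\Pi^*)=0$, the empty pattern suffices. Otherwise guess a power of two $V$ with $P(\Pi^*)\le V<2P(\Pi^*)$. A part with label $s$ is charged $e_s=f_i+\pi_s$. Delete from $\Pi^*$ the parts whose charge exceeds their profit. Let $P_1$ and $E_1$ be the remaining profit and charge, so that $P_1-E_1\ge P(\Pi^*)-F(\Pi^*)-\pi(\Pi^*)$. Next delete the parts of profit at most $\varepsilon V/n$, losing at most $\varepsilon V$.

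Give each remaining part $B$, with label $s$, a class $(v,\varphi)$. Here $v$ is the power of two with $v\le p(B)<2v$, and $\varphi\in\{\varepsilon v,2\varepsilon v,\dots,2v\}$ satisfies $e_s\le\varphi\le e_s+\varepsilon v$. There are $H=O(\log n)$ possible classes. Relabel every part of a class with the largest $s\in\mathcal T$ satisfying $e_s\le\varphi$. This label depends only on the class, and the total charge rises by at most $\varepsilon V$.

If a class has $a$ parts, put
$$h=\Big\lfloor \frac{avH}{\varepsilon V}\Big\rfloor,\qquad a'=\Big\lceil\frac{h\varepsilon V}{vH}\Big\rceil\le a,$$
and keep $a'$ of them. Since $(a-a')v\le\varepsilon V/H$, the total loss is at most $2\varepsilon V$. The numbers $h$ sum to at most $qH$. There are at most $2^{(q+1)H}$ such vectors, which is polynomial, so we can guess them. They determine the list of labels of the kept parts. Guesses with more than $\min\{r_i,n\}$ labels, or with a label below $d_i$, are ignored.

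Apply Proposition 2 to this list with $\lambda=u$. The parts in the first $K$ entries have total profit at most $Ku\le\varepsilon V$, so $z^*\ge P_1-4\varepsilon V$. We obtain a pattern with profit at least $P_1-5\varepsilon V$ and charge at most $E_1+\varepsilon V$. Thus $g(\Pi)-\pi(\Pi)\ge P_1-E_1-23\varepsilon V$. $\square$

### 3.3 A linear program and its rounding

Let $L=\lceil\log_2(2n/\varepsilon^2)\rceil$.

**Theorem 1.** *Consider an instance with private containers and all item profits at most $u$, and let $Z\ge u$ be given. In polynomial time we can find a solution of value at least*
$$\mathrm{val}(S)-50\varepsilon Z-c_1Lu$$
*for every solution $S$ with $P(S)\le Z$ whose parts have profit at most $u$. The constant $c_1$ depends only on $\varepsilon$.*

*Proof.* In each part of $S$ with more than $q$ items, set aside the $q$ most profitable items and delete the heaviest of the others. This loses at most $\varepsilon Z$ in total. By (R), every part now has a label in $\mathcal T$ between its new and its old size. So $S$ defines a pattern $\Pi_i^*$ for each family, and the labels in each knapsack fit.

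*Step 1: solving the linear program.* A *configuration* $C$ of knapsack $k$ consists of $a_s(C)\le n$ slots of each size $s\in\mathcal T$, with total size at most $b_k$. Let $\pi(C)=\sum_s\pi_sa_s(C)$. Consider the following program in non-negative variables:

$$\begin{aligned}
\text{maximize}\quad&\sum_\Pi g(\Pi)z_\Pi\\
\text{subject to}\quad&\sum_{\Pi\text{ of family }i}z_\Pi\le1\quad\forall i,\qquad\quad\sum_Cx_{kC}\le1\quad\forall k,\\
&\sum_\Pi a_s(\Pi)z_\Pi\le\sum_{k,C}a_s(C)x_{kC}\quad\forall s\in\mathcal T.
\end{aligned}\tag{5}$$

Its dual minimizes $\sum_i\alpha_i+\sum_k\beta_k$ over $\alpha,\beta,\pi\ge0$, subject to $\alpha_i\ge g(\Pi)-\pi(\Pi)$ and $\beta_k\ge\pi(C)$.

For each $\tau\in\{0,\varepsilon Z,\dots,Z\}$, run the ellipsoid method [11] on the dual constraints together with $\sum_i\alpha_i+\sum_k\beta_k\le\tau$. At a query point, first test this bound and non-negativity. Then test the patterns found by Proposition 3. For each knapsack also test a configuration with at least $1-\varepsilon$ times the maximum price, found by a knapsack FPTAS. Stop the run if no tested inequality is violated.

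Put $G=\mathrm{val}(S)-47\varepsilon Z$, and let $C_k^*$ be the configurations of $S$. If a run stops in this way, its query point satisfies
$$\sum_i\alpha_i\ge G-\sum_i\pi(\Pi_i^*),\qquad\sum_k\beta_k\ge(1-\varepsilon)\sum_k\pi(C_k^*)=(1-\varepsilon)\sum_i\pi(\Pi_i^*).$$
As $\alpha\ge0$, its objective value is at least $(1-\varepsilon)G$. For $\tau<(1-\varepsilon)G$ the run therefore ends with polynomially many inequalities that have no common solution. By duality, (5) restricted to the corresponding columns has value greater than $\tau$.

We solve (5) on the columns from all runs and obtain $(z,x)$ with
$$g(z)\ge G-2\varepsilon Z=\mathrm{val}(S)-49\varepsilon Z .\tag{6}$$
Here and below $g$, $P$ and $F$ are extended linearly. Each part of a pattern $\Pi$ has *mass* $z_\Pi$.

*Step 2: leaving few families fractional.* Delete from all patterns the parts of profit at most $\varepsilon Z/n$. Their total mass is at most $n$, so we lose at most $\varepsilon Z$. The other parts have profit at most $\lambda_0\le2Z/\varepsilon$. They fall into at most $L$ classes within which profits differ by a factor of at most two.

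Sort each class by decreasing label and cut it into $q$ groups of equal mass. By splitting patterns into identical copies, we may assume that no part straddles two groups. Delete the first group of every class, losing at most $2\varepsilon P(z)$.

Now choose new weights $z'$ for the modified patterns and the empty patterns. The weights of each family must sum to one, and no group may have more mass than before. Let $z'$ be a basic solution maximizing $(1-15\varepsilon)P-F$ under these constraints. The old weights, completed by empty patterns, are feasible, so
$$(1-15\varepsilon)P(z')-F(z')\ge g(z)-\varepsilon Z.\tag{7}$$
There are at most $N+qL$ constraints. Hence at most $qL$ families have more than one pattern of positive weight.

Under $z'$, each group has no more mass and no larger labels than the preceding group has under $z$. The labels of $z'$ are thus dominated by those of $z$, and therefore by the slots of $x$.

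*Step 3: averaging the fractional families.* A family with a single pattern keeps it. For any other family $i$, let $V$ be its profit and $M\le r_i$ the mass of its parts under $z'$. We may assume $V>0$.

Arrange these parts on $(0,M]$ by decreasing label, each on a half-open interval as long as its mass. Let $s_t$ be the label at the point $t$, for $t=1,\dots,\lfloor M\rfloor$. No label on $(t-1,t]$ is smaller than $s_t$, so this list is dominated by the labels of the family.

Apply Proposition 2 to the list with $\lambda=\lambda_0$. To bound $z^*$, we define random sets as follows. Each private container receives its content in a pattern drawn according to $z'$. The knapsack with capacity $s_t-d_i$, $t>K$, receives the part at a uniformly random point of $(t,t+1]$, if there is one. That part fits, and each item is used at most once in expectation.

Only the parts on $(0,K+1]$ are left out, and their profit is at most $(K+1)\lambda_0\le\varepsilon V+\lambda_0$. By Propositions 1 and 2 we obtain profit at least
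$$(1-8\varepsilon)V-\lambda_0-c_0u$$
with at most $M$ parts, each of profit at most $2\lambda_0/\varepsilon$. The setup cost of the family has not increased.

*Step 4: packing the parts.* We now have disjoint parts whose sizes are dominated by the slots of $x$. Transport every part to slots of at least its size. Draw a configuration for each knapsack according to $x$, and fill each of its slots at random according to the transport. Every part then appears once in expectation.

Regard the parts as items of MKP with profits $p(B)-f_i$, omitting those for which this is not positive. By Proposition 1, the PTAS for MKP packs at least $1-7\varepsilon$ times their total, minus $2c_0\lambda_0/\varepsilon$. Together with the private containers, the value is at least
$$(1-7\varepsilon)(1-8\varepsilon)P(z')-F(z')-qL(\lambda_0+c_0u)-2c_0\lambda_0/\varepsilon .$$
Since $\lambda_0=2u/\varepsilon$, the claim follows from (6) and (7). $\square$

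## 4 Approximation results

Theorem 1 is useful when $u$ is a small multiple of $Z/\log n$. A solution can contain about $\log n$ parts of larger profit, and guessing these one by one would take quasi-polynomial time. We show that polynomially many guesses suffice.

### 4.1 Enumeration of the large parts

A *frame* $\Phi$ consists of the following:

- a threshold $u$ and a set of items of profit greater than $u$;
- private containers, and *shared containers* that belong to no family;
- integers $0\le\ell_i\le r_i$ and a set of *reserved* knapsacks;
- a packing of these items and containers into the reserved knapsacks that activates family $i$ at most $\ell_i$ times.

In this packing a container weighs as much as its capacity. Items and private containers require the activation of their family. The value $\mathrm{val}(\Phi)$ is the profit of its items minus $\sum_i\ell_if_i$.

The *residual instance* of $\Phi$ has the items of profit at most $u$, the private containers and the limits $r_i-\ell_i$. Its knapsacks are the shared containers and the unreserved knapsacks. Any residual solution $S'$ combines with $\Phi$ into a solution of MKPS of value at least $\mathrm{val}(\Phi)+\mathrm{val}(S')$.

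**Proposition 4.** *Given $Z>0$ and an integer $\Lambda\ge1$, we can list frames with $u\le Z/\Lambda$ in time $2^{O(\Lambda)}$ times a polynomial, such that the following holds. For every solution $S$ with $P(S)\le Z$, some listed frame $\Phi$ has a residual solution $S'$ with $P(S')\le2Z$, all parts of profit at most $u$, and*
$$\mathrm{val}(\Phi)+\mathrm{val}(S')\ge\mathrm{val}(S)-34\varepsilon Z .$$

*Proof.* We may assume that no part of $S$ costs more than its profit. Put $u_t=\varepsilon^{2t}Z/\Lambda$ for $t=0,\dots,q$. We modify $S$ in six steps, none of which violates a limit $r_i$.

*Step 1: a pool of families.* Consider the levels $v=u_q(1+\varepsilon)^a\le Z$, $a=0,1,\dots$ For each level, round the item profits down to multiples of $\varepsilon v/n$. Let $B_{iv}$ be a part of family $i$ of minimum size among those with rounded profit in $[(1-\varepsilon)v,(1+\varepsilon)v]$, if there is one. Dynamic programming by profits finds it in polynomial time. Its true profit lies in $[(1-\varepsilon)v,(1+2\varepsilon)v]$. Its size is at most that of any part of family $i$ with profit in $[v,(1+\varepsilon)v)$.

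For $\varphi\in\{\varepsilon v,2\varepsilon v,\dots,(1+\varepsilon)v\}$, consider the families with $f_i\le\varphi$ for which $B_{iv}$ exists. Let $\mathcal F_{v\varphi}$ contain the $\lceil Z/(\varepsilon v)\rceil$ of them with the smallest parts $B_{iv}$, or all of them if there are fewer. The *pool* is the union of these sets. Summing a geometric series shows that it has $O(\Lambda)$ members.

Call a part $B$ of $S$ *critical* if $p(B)\ge u_q$ and its family $i$ is outside the pool. Choose $v$ and $\varphi$ with $v\le p(B)<(1+\varepsilon)v$ and $f_i\le\varphi\le f_i+\varepsilon v$. Since $i\notin\mathcal F_{v\varphi}$, this set has its full cardinality, and each of its members offers a part no larger than $B$.

Let every critical part pick a member of its set uniformly and independently. A given family is picked with probability at most $\sum_B\varepsilon p(B)/Z\le\varepsilon$. Delete all original parts of the picked families. Replace a critical part by the part $B_{i'v}$ of its pick $i'$ if no other critical part picked $i'$, and delete it otherwise.

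The expected profit is at least $(1-3\varepsilon)P(S)$, and the cost rises by at most $\varepsilon Z$. Fix an outcome that loses at most $4\varepsilon Z$ in value. The total profit is now at most $2Z$, and every part of profit at least $u_q$ belongs to a pool family.

*Step 2: a gap.* For some $t\in\{1,\dots,q\}$, the parts and the packed items with profit in $(u_t,u_{t-1}]$ have total profit at most $4\varepsilon Z$. Guess $t$ and put
$$U=u_{t-1},\qquad u'=\varepsilon U,\qquad u=\varepsilon^2U=u_t,\qquad A=\lceil2Z/U\rceil=O(\Lambda).$$
Call a part or an item *large* if its present profit exceeds $U$, and *small* if it is at most $u$. Delete all others from the solution. There are at most $A$ large parts. They belong to pool families and contain all packed large items.

*Step 3: large items.* For a pool family $i$, consider its items with profit in $(U(1+\varepsilon)^a,U(1+\varepsilon)^{a+1}]$, and let $\nu_{ia}$ be the number that are packed. Replace the $h$-th lightest packed one by the $h$-th lightest of all, for every $h$. No part grows, and we lose at most $2\varepsilon Z$.

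The packed large items are now determined by the vector $(\nu_{ia})$, which satisfies $\sum_{i,a}\nu_{ia}(1+\varepsilon)^a\le A$. For each such vector, $\exp(A-\sum_{i,a}\nu_{ia}(1+\varepsilon)^a)\ge1$. Summing this expression over all non-negative vectors bounds their number by
$$e^A\prod_{i\in\text{pool}}\ \prod_{a\ge0}\big(1-e^{-(1+\varepsilon)^a}\big)^{-1}=2^{O(\Lambda)} .$$

*Step 4: small items in large parts.* For each pool family $i$, arrange all its small items as consecutive intervals on a line starting at $0$. Their lengths are their profits, and they are sorted by nondecreasing ratio of weight to profit. Let $\rho_i(\theta)$ be the ratio at the point $\theta$. The profit of a subset of the line is its measure, and its weight is the integral of $\rho_i$.

Take a large part of family $i$. Cut the set covered by its small items, from left to right, into pieces $X_1,\dots,X_h$ of measure $u'$ and a shorter remainder. For $e\le h-2$, the piece $X_{e+1}$ spans a closed interval of length at least $u'$. This interval contains a point $t_eu'$ with $t_e$ a positive integer, and so
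$$w(X_e)\le u'\rho_i(t_eu')\le w(X_{e+2}).\tag{8}$$
Let $\kappa_i$ be the total number of pieces with $e\le h-2$ in the large parts of family $i$. For each such piece create a private container of capacity
$$\big\lfloor u'\rho_i(\min\{t_e,q\kappa_i\}\,u')\big\rfloor .$$
These containers replace the small items of the part. By (8), the part does not grow.

If $t_e\le q\kappa_i$, the container receives the items lying entirely in $X_e$. To the other containers of the family, assign distinct intervals $[(t'-1)u',t'u']$ with $t'\le q\kappa_i$, chosen uniformly at random. Each of them receives the items lying entirely in its interval, and these items are removed from any previous place. They fit because $\rho_i$ is nondecreasing.

Dropping two pieces and the remainder of each large part loses at most $3u'\cdot2Z/U=6\varepsilon Z$. Items cut by an endpoint cost at most $2u$ per container. As $\sum_i\kappa_i\le2Z/u'$, this totals at most $4\varepsilon Z$. Any item is removed from its previous place with probability at most $\varepsilon$, which costs at most $2\varepsilon Z$ in expectation. Fix an outcome with total loss at most $12\varepsilon Z$. The packed small items still have profit at most $2Z$.

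The containers of family $i$ are described by $\kappa_i$ and a multiset of $\kappa_i$ indices from $\{1,\dots,q\kappa_i\}$. Since $\sum_i\kappa_i=O(\Lambda)$, there are $2^{O(\Lambda)}$ possibilities for the whole pool.

*Step 5: small parts next to large parts.* Reserve the at most $2Z/U$ knapsacks that hold a large part. In each, collect the small parts into bundles of profit in $[u',u'+u)$ and delete the remainder. This loses at most $2\varepsilon Z$ and yields $\nu\le2Z/u'$ bundles.

Delete from each bundle its part of largest size, losing at most $2\varepsilon Z$. By (R), each bundle now has a nominal size in $\Gamma$ between its new and its old size. Sort the bundles by decreasing nominal size, and cut the list into at most $q$ groups of $\lceil\varepsilon\nu\rceil$ bundles, the last possibly shorter.

Delete the first group, losing at most $2u'(\varepsilon\nu+1)\le6\varepsilon Z$. Move every other bundle $\lceil\varepsilon\nu\rceil$ places forward in the list, into the space of the bundle that stood there. Enclose it in a shared container whose capacity is the largest nominal size in its original group. This container fits into that space.

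The shared containers have at most $q$ distinct capacities, all from $\Gamma$. Including their multiplicities, there are polynomially many possibilities.

*Step 6: the reserved knapsacks.* If $m>(q+1)A$, at least $qA$ of the first $(q+1)A$ knapsacks are unreserved. Empty the $A$ least profitable of these, losing at most $2\varepsilon Z$. Move the contents of the reserved knapsacks with index above $(q+1)A$ into them, and transfer the reservations. There are now $2^{O(\Lambda)}$ possibilities for the reserved set.

Let $\ell_i$ be the number of large parts of family $i$. These numbers vanish outside the pool and sum to at most $A$, which again leaves $2^{O(\Lambda)}$ possibilities.

Steps 2 to 6 thus specify everything in a frame except its packing. Only $O(\Lambda)$ items and containers have to be packed, so we can use dynamic programming over the reserved knapsacks. A state records the subset of objects packed so far and the number of activations of each family. As $\prod_i(\ell_i+1)\le2^A$, there are $2^{O(\Lambda)}$ states and transitions. We list a frame whenever a packing exists.

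For the correct guesses, the modified solution provides such a packing. Its small parts and the contents of its private containers form $S'$. The losses add up to $(4+4+2+12+10+2)\varepsilon Z=34\varepsilon Z$. $\square$

### 4.2 The approximation scheme

**Theorem 2.** *For every fixed $\delta>0$ there is a deterministic polynomial time algorithm for MKPS, as defined in (1)–(4), that returns a feasible solution of value at least*
$$\max_S\ \{(1-\delta)P(S)-F(S)\},$$
*where $S$ ranges over all feasible solutions.*

*Proof.* Choose $\varepsilon\le\delta/270$ and let $S$ attain the maximum. If $P(S)=0$, the empty solution suffices. Otherwise guess a power of two $Z$ with $P(S)\le Z<2P(S)$.

Put $\Lambda=\lceil c_1L/\varepsilon\rceil=O(\log n)$. Proposition 4 then runs in polynomial time. Apply Theorem 1, with $2Z$ in place of $Z$, to the residual instance of each listed frame, and return the best combined solution. Since $c_1Lu\le\varepsilon Z$, its value is at least
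$$\mathrm{val}(S)-34\varepsilon Z-100\varepsilon Z-\varepsilon Z\ \ge\ \mathrm{val}(S)-270\varepsilon P(S).\qquad\square$$

The running time cannot be made polynomial in $1/\delta$ unless $\mathcal P=\mathcal{NP}$, because MKP has no FPTAS even for two knapsacks [5]. Likewise, the theorem cannot be extended to profits or weights that depend on the knapsack, since those generalizations of MKP are APX-hard [5].

### 4.3 Case 1, setup costs below the profits: $f_i\le(1-\alpha)\min_jp_{ij}$

This case includes all instances without setup costs. The setup weights remain arbitrary.

**Theorem 3.** *For every fixed $\alpha\in(0,1]$, MKPS has a PTAS on instances with $f_i\le(1-\alpha)\min_jp_{ij}$ for all $i$.*

*Proof.* Each part costs at most $1-\alpha$ times its profit. An optimal solution $S$ therefore satisfies $P(S)\le\mathrm{val}(S)/\alpha$. Theorem 2, applied with $\alpha\delta$ in place of $\delta$, yields a value of at least $(1-\delta)\mathrm{val}(S)$. $\square$

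### 4.4 Case 2, setup costs within a constant factor of the profits

For one knapsack, the condition $f_i\le c\cdot\min_jp_{ij}$ with constant $c$ is sufficient for an FPTAS [18, Theorem 4]. With several knapsacks, the error in Theorem 2 cannot be made relative to the optimal value even under this condition. The reduction adapts the usual encoding of three-dimensional matching by numbers [10].

**Theorem 4.** *MKPS is APX-hard even with a single family, $d_1=0$, $r_1=m$, equal capacities and $f_1\le5\min_jp_{1j}$.*

*Proof.* We reduce from Maximum Three-Dimensional Matching, which is APX-hard [14]. Let its elements be $1,\dots,\nu$ and put $M=20\cdot5^\nu$. Create an item of weight $M+5^e$ for each element $e$, and an item of weight $M-5^{e_1}-5^{e_2}-5^{e_3}$ for each triple $\{e_1,e_2,e_3\}$. Profits equal weights. Provide one knapsack of capacity $4M$ per triple, and set $f_1=4M-1$. All profits lie in $[0.85M,1.05M]$, so the condition on $f_1$ holds.

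A knapsack contributes $1$ if its items weigh exactly $4M$, and at most $0$ otherwise. A set of weight $4M$ has exactly four items. If $h$ of them represent triples, then a sum of $4-h$ powers of five equals a sum of $3h$ powers of five. No power occurs more than four times on either side, so the two sums have the same terms. Hence $h=1$, and the set consists of a triple and its three elements.

A solution of value $z$ thus yields at least $z$ disjoint triples. Conversely, $z$ disjoint triples give a solution of value $z$. $\square$

## 5 Conclusions

When the data do not depend on the knapsack, setup weights do not destroy the PTAS for MKP, however many families there are and however they are split. Setup costs can be included with an error of an arbitrarily small fixed fraction of the item profits. By [18] and Theorem 4, this error cannot in general be made relative to the optimal value.

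The scheme is of theoretical interest only, since the exponent of its running time grows exponentially with $1/\delta$. It is open whether an efficient PTAS exists, as it does for MKP [12]. It would also be interesting to extend Theorem 2 to setups nested in a tree, and to locate the threshold between Theorems 3 and 4.

## References

[1] Y. Adouani, B. Jarboui, M. Masmoudi. Efficient matheuristic for the generalised multiple knapsack problem with setup, *European Journal of Industrial Engineering*, 14, (2020).

[2] R. Baldacci, F. Ciccarelli, S. Coniglio, V. Dose, F. Furini. A tight 2-approximation algorithm for the bin packing problem with setups, arXiv:2512.24785, (2026).

[3] A. Becker, A. Paul. A framework for vehicle routing approximation schemes in trees, *Proceedings of WADS*, 112–125, (2019).

[4] E.D. Chajakis, M. Guignard. Exact algorithms for the setup knapsack problem, *INFOR*, 32, 124–142, (1994).

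[5] C. Chekuri, S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem, *SIAM Journal on Computing*, 35, 713–728, (2005).

[6] I. Doron-Arad, A. Kulik, H. Shachnai. An EPTAS for budgeted matroid independent set, *Proceedings of SOSA*, (2023).

[7] Y. Fairstein, A. Kulik, H. Shachnai. Modular and submodular optimization with multiple knapsack constraints via fractional grouping, *Proceedings of ESA*, (2021).

[8] W. Fernandez de la Vega, G.S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time, *Combinatorica*, 1, 349–355, (1981).

[9] L. Fleischer, M.X. Goemans, V.S. Mirrokni, M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems, *Mathematics of Operations Research*, 36, 416–431, (2011).

[10] M.R. Garey, D.S. Johnson. *Computers and Intractability*, Freeman, (1979).

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Springer, (1988).

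[12] K. Jansen. Parameterized approximation scheme for the multiple knapsack problem, *SIAM Journal on Computing*, 39, 1392–1412, (2009).

[13] D.S. Johnson, K.A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees, *Mathematics of Operations Research*, 8, 1–14, (1983).

[14] V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete, *Information Processing Letters*, 37, 27–35, (1991).

[15] N. Karmarkar, R.M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem, *Proceedings of FOCS*, 312–320, (1982).

[16] H. Kellerer. A polynomial time approximation scheme for the multiple knapsack problem, *Proceedings of RANDOM-APPROX*, 51–62, (1999).

[17] R. Lahyani, K. Chebil, M. Khemakhem, L.C. Coelho. Matheuristics for solving the multiple knapsack problem with setup, *Computers and Industrial Engineering*, 129, 76–89, (2019).

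[18] U. Pferschy, R. Scatamacchia. Improved dynamic programming and approximation results for the knapsack problem with setups, *International Transactions in Operational Research*, 25, 667–682, (2018).

[19] H. Shachnai, T. Tamir. Polynomial time approximation schemes for class-constrained packing problems, *Journal of Scheduling*, 4, 313–338, (2001).

[20] D.B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem, *Mathematical Programming*, 62, 461–474, (1993).

[21] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature, *Mathematics of Operations Research*, 42, 1197–1218, (2017).
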